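# Stability of Slow-Fast Nonlinear Dynamics with a Common Equilibrium: The Exact Class of Fast Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounded fast inputs can be used in a theorem of Tran, Liberzon, and Shim on systems with a common equilibrium, an exponentially stable frozen average, and a slow input of small total variation per unit time. Their semi-global exponential estimate from time zero holds for all such systems if and only if the fast input is close to its average distribution on most long time windows. When this fails, a single planar linear system is unstable at every speed. The estimate is global for all globally Lipschitz systems, with arbitrarily small loss of decay rate, if and only if the same condition holds in the norm of measures. This is the case for $\sin s+\sin\sqrt2s$. For the pair $(\sin s,\sin\sqrt2s)$, by contrast, a globally Lipschitz scalar system with average $\dot x=-x$ diverges from all large initial states at every speed. For switching among finitely many Lipschitz modes, we find the worst-case loss of decay rate up to constant factors. A scalar randomly switched system is solved exactly as an illustration.

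## 1. Introduction

We study the system
$$\dot x(t)=f(x(t),u_s(t),u_f(t/\varepsilon)),\qquad f(0,\cdot,\cdot)=0,\tag{1}$$
with state $x\in\mathbb R^n$, slow input $u_s$, fast input $u_f$, and small $\varepsilon>0$. Suppose that the average system has a Lyapunov function with quadratic bounds for frozen $u_s$, and that $u_s$, which may jump, has small total variation per unit time. Liberzon and Shim (2024) proved semi-global exponential stability of (1) for periodic $u_f$. Tran, Liberzon, and Shim (2026), cited below as [TLS], replaced periodicity by a general average (Khalil, 2002, Section 10.6). Their theorem raises three questions about the fast input:

- whether the averages must converge uniformly in the starting time. This requirement excludes even switching by coin tosses, which produces arbitrarily long runs of one mode;
- whether the conclusion becomes global when $f$ is globally Lipschitz;
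- how much of the decay rate can be lost at a given $\varepsilon$.

For random inputs, stability under fast switching is known in several settings. Lawley et al. (2014) treat linear systems with Markov switching, Benaïm and Strickler (2019) treat vector fields with a common zero, and Liu and Krstic (2010) develop stochastic averaging on the infinite interval. These works assume a probabilistic model. We know of no earlier necessary and sufficient condition on an individual input for the conclusion of [TLS].

**Table 1.** Conditions on the fast input. Necessity refers to the whole class of systems, and not to each system separately.

| Work | Fast input | Status of the condition | Exponential estimate |
|---|---|---|---|
| Liberzon and Shim (2024) | periodic | sufficient | semi-global |
| [TLS] | averages on all long windows | sufficient | semi-global |
| Theorem 1 | averages weakly on most long windows | necessary and sufficient | semi-global, from time zero |
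| Theorem 2 (globally Lipschitz $f$) | averages in norm on most long windows | necessary and sufficient | global, from time zero, at any rate below the nominal one |

This work answers the first two questions for all bounded measurable inputs, and the third for switching signals. We also allow a set of averages in place of a single one, and show that each input has a smallest set that can be used.

Several ingredients come from elsewhere. Sets of averages appear in Teel et al. (2003) and Gaitsgory (2004). For a single average, our weak condition is essentially the ergodicity that Zhikov and Krivenko (1983) introduced in homogenization. Sampling a Lyapunov function at the ends of windows follows Aeyels and Peuteman (1999). Our planar example is a two-patch model of the kind used for dispersal-induced growth (Benaïm et al., 2021; Katriel, 2022). Its mechanism is that of Millionshchikov (1969), who showed that small perturbations attain Vinograd's central exponent.

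*Notations:* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, $\|\cdot\|$ for the operator norm, and $r_+=\max\{r,0\}$. The total variation of $u_s$ on $[t_1,t_2]$, jumps included, is $\int_{t_1}^{t_2}\|du_s\|$. For a measure $\nu$, we put $\nu(\varphi)=\int\varphi\,d\nu$. Solutions are in the sense of Carathéodory.

## 2. Main Results

Let $u_f$ be measurable with values in a compact set $U\subset\mathbb R^l$. Let $\mathcal P$ be the set of probability measures on $U$, which is compact in the weak topology. Fix a nonempty closed convex set $\mathcal C\subset\mathcal P$. The average vector fields are
$$f_\nu(x,u):=\int_U f(x,u,w)\,\nu(dw),\qquad \nu\in\mathcal C .$$
The basic case is $\mathcal C=\{\nu\}$, with $\nu$ the long-run distribution of $u_f$.

**Assumption 1 (System).** The maps $f$ and $\partial f/\partial x$ are continuous, and $f(0,\cdot,\cdot)=0$.

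**Assumption 2 (Average systems).** There are a compact convex set $\Gamma$ and a $C^1$ function $V$ such that, for all $x\in\mathbb R^n$, $u\in\Gamma$, and $\nu\in\mathcal C$,
$$c_1|x|^2\le V(x,u)\le c_2|x|^2,\quad \frac{\partial V}{\partial x}f_\nu\le-c_3|x|^2,\quad \Big|\frac{\partial V}{\partial u}\Big|\le c_4|x|^2,\quad \Big|\frac{\partial V}{\partial x}\Big|\le c_5|x|,$$
where $c_1,c_2,c_3,c_5>0$ and $c_4\ge0$. We set $a=c_3/c_2$ and $b=c_4/c_1$.

**Assumption 3 (Slow input).** Constants $\mu,\alpha\ge0$ with $b\mu<a$ are given. The input $u_s$ is *admissible*, meaning that it is càdlàg, takes values in $\Gamma$, and satisfies
$$\int_{t_1}^{t_2}\|du_s\|\le\mu(t_2-t_1)+\alpha,\qquad 0\le t_1\le t_2.\tag{2}$$

The inequality $b\mu<a$ is the bound $\mu<c_1c_3/(c_2c_4)$ of [TLS]. The nominal decay rate and overshoot are
$$\lambda_0:=\tfrac12(a-b\mu),\qquad \rho_0:=\sqrt{c_2/c_1}\;e^{b\alpha/2}.$$

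We use two distances on $\mathcal P$:
$$d_{\rm w}(m,\nu)=\sup_{|\varphi|\le1,\ \operatorname{Lip}\varphi\le1}(m-\nu)(\varphi),\qquad d_{\rm st}(m,\nu)=\sup_{|\varphi|\le1,\ \varphi\in C(U)}(m-\nu)(\varphi).$$
The first metrizes the weak topology and the second is the norm distance. For either one, the distance $d(m,\mathcal C)$ is attained, is at most $2$, and is convex in $m$.

**Definition 1 (Averaging on most windows).** Define $m_{s,T}\in\mathcal P$ by $m_{s,T}(\varphi)=\frac1T\int_s^{s+T}\varphi(u_f(r))\,dr$, and let
$$\Delta_{\rm w}(T):=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}d_{\rm w}(m_{kT,T},\mathcal C).$$
Define $\Delta_{\rm st}$ in the same way from $d_{\rm st}$. Condition **(W)** is $\lim_{T\to\infty}\Delta_{\rm w}(T)=0$, and condition **(S)** is $\lim_{T\to\infty}\Delta_{\rm st}(T)=0$.

A window of length $T$ consists of windows $[jT_0,(j+1)T_0]$ and a remainder of length at most $2T_0$. Convexity therefore gives $\Delta(T)\le\Delta(T_0)+4T_0/T$ for both distances, and hence
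$$\lim_{T\to\infty}\Delta(T)=\inf_{T>0}\Delta(T).\tag{3}$$

**Theorem 1 (Semi-global stability).** *The following properties of $(u_f,\mathcal C)$ are equivalent.*

*(a) Condition (W) holds.*

*(b) For all data as in Assumptions 1–3 and all $R>0$, $\lambda\in(0,\lambda_0)$, and $\rho>\rho_0$, there is $\varepsilon^\star>0$ such that, for $0<\varepsilon<\varepsilon^\star$ and every admissible $u_s$, the solutions of (1) with $|x(0)|\le R$ satisfy*
$$|x(t)|\le\rho e^{-\lambda t}|x(0)|,\qquad t\ge0.\tag{4}$$

*(c) For every planar system $\dot x=A(u_f(t/\varepsilon))x$ with $A$ polynomial that satisfies Assumption 2 with $V=|x|^2$, there is at least one $\varepsilon>0$ for which all solutions are bounded.*

*Moreover, for each $u_f$ there is a smallest set $\mathcal C$ with these properties.*

The conclusion of [TLS], namely (4) for some $\rho,\lambda>0$, lies between (b) and (c). It therefore holds for all systems exactly under (W).

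**Remark 1.** Condition (W) holds in the following cases.

- Suppose that $f(x,u,u_f(\cdot))$ has a uniform average $f_{\rm av}$, as in [TLS], and let $\mathcal C=\{\nu\in\mathcal P:f_\nu=f_{\rm av}\}$. Every limit of measures $m_{s_j,T_j}$ with $T_j\to\infty$ lies in $\mathcal C$, so (W) follows by compactness. Theorem 1 thus contains the theorem of [TLS], without its assumption on averages of Jacobians. Since $f_{\rm av}=f_\nu$, the average is also automatically $C^1$ when $f$ is.
- Let $u_f$ be a measurable stationary ergodic process with marginal $\nu$, and let $\mathcal C=\{\nu\}$. The ergodic theorem gives $\mathbb E\Delta_{\rm w}(T)=\mathbb E\,d_{\rm w}(m_{0,T},\nu)\to0$. By (3), almost every path satisfies (W).
- Changing $u_f$ on a set of times of density zero preserves (W). This covers periodic switching with rare stalls of unbounded length.

For global stability we add the following.

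**Assumption 4 (Lipschitz bounds).** There is $L$ such that $\|\frac{\partial f}{\partial x}(x,u,w)\|\le L$ and $|f(x,u,w)-f(x,u',w)|\le L|x||u-u'|$ for all $x\in\mathbb R^n$, $u,u'\in\Gamma$, and $w\in U$.

**Theorem 2 (Global stability).**

*(i) Statement (b) of Theorem 1 holds with $R=\infty$ for all systems that also satisfy Assumption 4 if and only if (S) holds.*

*(ii) If $u_f$ is periodic, or is a scalar finite sum of sinusoids, then (S) holds with $\mathcal C=\{\nu\}$, where $\nu$ is its long-run distribution. If $U$ is finite, (S) is equivalent to (W).*

*(iii) Let $\mathcal C=\{\nu\}$, and suppose that the closure of $u_f([0,S])$ has $\nu$-measure zero for every $S$. Then there is a smooth scalar system without slow input, satisfying Assumption 4 and with $f_\nu(x)=-x$, such that for every $\varepsilon>0$,*
$$|x(0)|\ge e^{1+1/\varepsilon}\quad\Longrightarrow\quad x(t)=e^tx(0)\quad\text{for all }t\ge0 .$$

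Part (iii) applies to $u_f(s)=(\sin s,\sin\sqrt2s)$, because $\nu$ has a density in the plane and $u_f([0,S])$ is a curve of finite length. By Weyl's equidistribution theorem, the resulting system meets every hypothesis of [TLS]. Their conclusion therefore cannot be made global under Assumption 4, although the periodic result can.

Finally, consider switching signals. Let $U=\{e_1,\dots,e_q\}$ be the standard basis of $\mathbb R^q$, let $\mathcal C=\{\nu\}$, and regard $\nu$ as a vector in $\mathbb R^q$. Define
$$\omega(T):=\limsup_{N\to\infty}\frac1{NT}\sum_{k=0}^{N-1}\ \max_{0\le S\le T}\Big|\int_{kT}^{kT+S}(u_f(s)-\nu)\,ds\Big|_1 .$$

**Theorem 3 (Loss of decay rate).** *The following hold for every such switching signal and every $\varepsilon>0$.*

*(i) Let Assumptions 1–3 hold, and let Assumption 4 hold for $x$ near $0$. There is $C$, independent of $\varepsilon$, $u_s$, and $u_f$, such that every nonzero solution tending to $0$ satisfies*
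$$\limsup_{t\to\infty}\tfrac1t\log|x(t)|\le-\lambda_0+C\,\omega(1/\varepsilon).$$

*(ii) Let $\delta,\mu,\alpha>0$ and $\Gamma=[-1,1]^q$. The scalar system*
$$\dot x=\big(-\delta+u_s(t)^\top(u_f(t/\varepsilon)-\nu)\big)x$$
*satisfies these assumptions with $V=x^2$ and $\lambda_0=\delta$. There is an admissible $u_s$, depending on $\varepsilon$ and $u_f$, for which its nonzero solutions satisfy*
$$\limsup_{t\to\infty}\tfrac1t\log|x(t)|=-\lambda_0+c\,\omega(1/\varepsilon),\qquad c:=\min\Big\{1,\frac{\mu}{2\sqrt q},\frac{\alpha}{4\sqrt q}\Big\}.$$

## 3. Proof of Theorem 1

We first estimate $W(t):=\log V(x(t),u_s(t))$ over one window and sum the estimates, which gives (a)⇒(b). The implication (b)⇒(c) follows by linearity. We then construct the smallest set, and a planar system that proves (c)⇒(a).

### 3.1 Estimate over One Window

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\bar x=x(t_0)\ne0$, $\bar u=u_s(t_0)$, and $\nu\in\mathcal C$. Suppose that $\|\partial f/\partial x\|\le L$ on $\{|x|\le2|\bar x|\}\times\Gamma\times U$, that $L\tau\le1/4$, and that*
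$$\Big|\frac1\tau\int_{t_0}^{t_0+\tau}f(\bar x,u_s(t),u_f(t/\varepsilon))\,dt-f_\nu(\bar x,\bar u)\Big|\le E|\bar x|.\tag{5}$$
*Then $|x(t)|\le e^{L\tau}|\bar x|$ on $[t_0,t_0+\tau]$ and, with $C_0=2c_5/c_1$,*
$$W(t_0+\tau)\le W(t_0)-a\tau+b\int_{t_0}^{t_0+\tau}\|du_s\|+C_0\tau(4L^2\tau+E).$$

*Proof.* Let $y$ solve $\dot y=f_\nu(y,\bar u)$ with $y(t_0)=\bar x$. By Gronwall's inequality, both $x(t)$ and $y(t)$ stay within distance $(e^{L\tau}-1)|\bar x|\le2L\tau|\bar x|\le|\bar x|/2$ of $\bar x$. Replacing the state by $\bar x$ in either integral equation thus causes an error of at most $2L^2\tau^2|\bar x|$. With (5), this gives
$$|x(t_0+\tau)-y(t_0+\tau)|\le\tau(4L^2\tau+E)|\bar x|.$$
By Assumption 2, $\log V(y(t_0+\tau),\bar u)\le W(t_0)-a\tau$. We pass from $y$ to $x$ using $|\partial_x\log V|\le C_0/|\bar x|$, valid on the ball of radius $|\bar x|/2$ about $\bar x$. We then pass from $\bar u$ to $u_s(t_0+\tau)$ using $|\partial_u\log V|\le b$ and the convexity of $\Gamma$. ∎

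### 3.2 Sufficiency of (W)

Let $B=\{|x|\le2\rho R\}$, and let $L$ bound $\|\partial f/\partial x\|$ on $B\times\Gamma\times U$. Choose $\eta>0$ with $3C_0\eta<2(\lambda_0-\lambda)$.

For $m\in\mathcal P$ we have $f_m(x,u)=F(x,u,m)x$, where
$$F(x,u,m)=\int_U\int_0^1\frac{\partial f}{\partial x}(\theta x,u,w)\,d\theta\,m(dw).$$
This map is continuous on the compact set $B\times\Gamma\times\mathcal P$, hence bounded and uniformly continuous. So there is $M$ such that, on this set,
$$|f_m(x,u)-f_{m'}(x,u')|\le\big(\eta+M|u-u'|+Md_{\rm w}(m,m')\big)|x|.\tag{6}$$

By (W), we can fix $T$ with $M\Delta_{\rm w}(T)<\eta$. Let $d_k=d_{\rm w}(m_{kT,T},\mathcal C)$, attained at $\nu_k\in\mathcal C$. There is $K\ge0$ such that
$$M\sum_{k<N}d_k\le\eta N+K\qquad\text{for all }N.$$
Neither $T$ nor $K$ depends on $\varepsilon$.

Put $\tau=\varepsilon T$ and $v_k=\int_{k\tau}^{(k+1)\tau}\|du_s\|$. Suppose that $L\tau\le1/4$ and $0<|x(k\tau)|\le\rho R$ for $k=0,\dots,N$. On the $k$th window, apply (6) with Dirac measures to freeze $u_s$, and again to replace $m_{kT,T}$ by $\nu_k$. This gives (5) with $E=2\eta+Mv_k+Md_k$. Summing Lemma 1 and using (2), we obtain
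$$W(N\tau)-W(0)\le-\big[2\lambda_0-3C_0\eta-C_0\tau(4L^2+M\mu)\big]N\tau+b\alpha+C_0\tau(M\alpha+K).$$

Choose $\varepsilon^\star$ so small that, for $\tau<\varepsilon^\star T$, we have $L\tau\le1/4$, the bracket is at least $2\lambda$, and
$$\rho_0\exp\big(\tau(L+\lambda)+\tfrac12C_0\tau(M\alpha+K)\big)\le\rho .$$
The bound $|x(t)|\le e^{L\tau}|x(N\tau)|$ then yields (4) on $[N\tau,(N+1)\tau]$. In particular, $|x((N+1)\tau)|\le\rho R$. Nonzero solutions never vanish, so induction on $N$ proves (b).

### 3.3 The Smallest Set

Call a compact set $\mathcal K\subset\mathcal P$ *negligible* if the upper density of $\{k:m_{kT,T}\in\mathcal K\}$ tends to zero as $T\to\infty$. Condition (W) says exactly that every compact set disjoint from $\mathcal C$ is negligible.

Let $\mathcal C_*$ be the intersection of all closed convex sets satisfying (W), one of which is $\mathcal P$. Each point outside $\mathcal C_*$ has a negligible compact neighborhood. By a finite cover, every compact set disjoint from $\mathcal C_*$ is negligible. Since $\mathcal P$ is not negligible, $\mathcal C_*$ is nonempty, and it satisfies (W).

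### 3.4 Necessity of (W)

A *test function* is a polynomial $\varphi$ with $|\varphi|\le1$ on $U$ and $\nu(\varphi)\le0$ for all $\nu\in\mathcal C$.

If (W) fails, some compact $\mathcal K$ disjoint from $\mathcal C$ is not negligible. By the Hahn–Banach and Weierstrass theorems, each $m\in\mathcal K$ admits a test function with $m(\varphi)>0$. By compactness, there are finitely many test functions for which $\sum_i m(\varphi_i)_+$ has a positive lower bound on $\mathcal K$. One of them therefore satisfies
$$\kappa:=\limsup_{T\to\infty}\ \limsup_{N\to\infty}\frac1N\sum_{k<N}m_{kT,T}(\varphi)_+>0 .\tag{7}$$

Set $\delta=\kappa/3\le1/3$ and consider
$$\dot x=\begin{pmatrix}-2\delta+\varphi(u_f(t/\varepsilon))&\delta\\ \delta&-2\delta\end{pmatrix}x .\tag{8}$$
For $\nu\in\mathcal C$ we have $x^\top f_\nu(x)\le-2\delta|x|^2+2\delta x_1x_2\le-\delta|x|^2$. Thus Assumption 2 holds with $V=|x|^2$.

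Fix any $\varepsilon>0$ and let $x(0)=(1,1)$. With $g(t)=\varphi(u_f(t/\varepsilon))$ and $y=e^{2\delta t}x$,
$$\dot y_1=gy_1+\delta y_2,\qquad \dot y_2=\delta y_1 .$$
Both coordinates stay positive, and $y_2$ increases. Since $|g|\le1$,
$$y_1(t+1)\ge e^{-1}\big(y_1(t)+\delta y_2(t)\big),\qquad y_2(t+1)\ge y_2(t)+\delta e^{-1}y_1(t).$$
Hence both coordinates at time $t+1$ are at least $\delta e^{-1}Y(t)$, where $Y=y_1+y_2$. For $\tau\ge1$, we use $\dot y_1\ge gy_1$ and $\dot y_2\ge0$ on $[t+1,t+\tau]$ to get
$$Y(t+\tau)\ge\delta e^{-2}\,Y(t)\exp\Big[\Big(\int_t^{t+\tau}g\Big)_+\Big].$$
Iterating with $\tau=\varepsilon T$ gives
$$\limsup_{t\to\infty}\frac{\log|x(t)|}{t}\ge-2\delta+\limsup_{N\to\infty}\frac1N\sum_{k<N}m_{kT,T}(\varphi)_+-\frac{2+\log(1/\delta)}{\varepsilon T}.$$
The left side does not depend on $T$. Taking the upper limit as $T\to\infty$ shows that it is at least $\kappa-2\delta=\delta$. So (8) has an unbounded solution for every $\varepsilon>0$, and (c) fails. This proves Theorem 1. ∎

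**Remark 2.** The existence of long-run averages does not imply (W). For $u_f(s)=(\sin s,\sin(s+\sqrt s))$ and $U=[-1,1]^2$, Weyl's criterion shows that $m_{s,T}$ converges, for each $s$, to the product $\nu$ of two arcsine laws. The polynomial $\varphi(w)=w_1w_2$ is a test function for $\{\nu\}$, and
$$\varphi(u_f(s))=\tfrac12\cos\sqrt s-\tfrac12\cos(2s+\sqrt s).$$
Thus (7) holds with $\kappa=1/(2\pi)$, and (8) is unstable at every speed.

**Remark 3.** As in the statement of [TLS], estimate (4) starts at time zero. Statement (b) holds from all initial times, with the same constants, if and only if $\sup_s d_{\rm w}(m_{s,T},\mathcal C)\to0$. Indeed, this condition allows $K=0$ in Section 3.2 for every shift of $u_f$. If it fails, compactness gives a test function and $\delta>0$ with $m_{s_j,T_j}(\varphi)\ge2\delta$ and $T_j\to\infty$. The system $\dot x=(-\delta+\varphi(u_f(t/\varepsilon)))x$ then amplifies by at least $e^{\delta\varepsilon T_j}$ on the $j$th window.

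## 4. Proof of Theorem 2

Fix a smooth nondecreasing $\zeta$ with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Both constructions below use $\log|x|$ as a clock, so that the system applies different functions to $u_f$ at different times.

### 4.1 The Equivalence

Under Assumption 4, inequality (6) holds for all $x\in\mathbb R^n$ with $M=L$ and with $d_{\rm st}$ in place of $d_{\rm w}$. If (S) holds, Section 3.2 therefore applies with $R=\infty$.

Suppose that (S) fails. By (3), there is $\kappa\in(0,2]$ with $\Delta_{\rm st}(T)\ge\kappa$ for all $T$. Since $\mathcal C$ is compact and convex, the minimax theorem for bilinear forms (Sion, 1958) gives
$$d_{\rm st}(m,\mathcal C)=\sup_{\psi\in C(U),\,|\psi|\le1}\Big(m(\psi)-\max_{\nu\in\mathcal C}\nu(\psi)\Big).$$
Take a nearly optimal polynomial $\psi$, or $\psi=0$ if $m\in\mathcal C$, and put $\varphi=\frac12(\psi-\max_{\mathcal C}\nu(\psi))$. This is a test function with $m(\varphi)\ge d_{\rm st}(m,\mathcal C)/3$.

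Let $\tau=24/\kappa$. For an integer $i\ge1$, set $\varepsilon=1/i$ and $T=i\tau$. We can choose $N\ge i$ and test functions $\varphi_0,\dots,\varphi_{N-1}$ with
$$\sum_{k<N}m_{kT,T}(\varphi_k)\ge N\kappa/6 .$$

Starting from any $z_0$, we construct levels $z_0>\dots>z_N$. Given $z_k$ and $\ell\in[\tau,3\tau]$, let $\chi_k(z)=\zeta(z_k-z)\,\zeta(z-z_k+\ell)$, and solve
$$\dot z=-2+\chi_k(z)\,\varphi_k(u_f(t/\varepsilon)),\qquad z(k\tau)=z_k .$$
Since $-3\le\dot z\le-1$, the drop $z_k-z((k+1)\tau)$ is a continuous function of $\ell$ with values in $[\tau,3\tau]$. Choose $\ell$ to be a fixed point of this function, and put $z_{k+1}=z_k-\ell$. Then $\chi_k$ vanishes outside $(z_{k+1},z_k)$. During the window, $\chi_k(z(t))\ne1$ for at most two units of time. Consequently,
$$z_N-z_0\ge-2N\tau+\frac{N\tau\kappa}{6}-2N=-\Big(2-\frac{\kappa}{12}\Big)N\tau .\tag{9}$$

Carry out this construction for every $i$, placing the intervals $[z_N,z_0]$ disjointly in $(0,\infty)$. Summing over all the pairs $(\chi_k,\varphi_k)$ so obtained, define
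$$f(x,w)=\Big(-2+\sum\chi_k(\log|x|)\,\varphi_k(w)\Big)x .$$
The sum is locally finite and vanishes for $|x|\le1$, and at most one term is nonzero at each point. Hence $f$ is smooth and $|\partial f/\partial x|\le3+2\max\zeta'$ for $w\in U$. Also $xf_\nu(x)\le-2x^2$ for $\nu\in\mathcal C$, so $V=x^2$ gives $\lambda_0=2$.

Take $\lambda=2-\kappa/24$. For $\varepsilon=1/i$ and $x(0)=e^{z_0}$, inequality (9) gives
$$e^{\lambda N\tau}|x(N\tau)|\ge e^{N}|x(0)|\ge e^i|x(0)| .$$
Whatever $\rho$ is, (4) fails for all large $i$. This proves (i).

### 4.2 Inputs Satisfying (S)

If $U$ is finite, the two distances are equivalent. If $u_f$ has period $P$, then $d_{\rm st}(m_{s,T},\nu)\le2P/T$.

A nonconstant scalar sum of sinusoids can be written as $u_f(s)=g(s\theta)$, where $g$ is a trigonometric polynomial on a torus and $\theta$ has rationally independent entries. Then $\nu$ is the image of the uniform measure under $g$. Let a prime denote differentiation in the direction $\theta$. The trigonometric polynomial $g'$ is not identically zero, so it is nonzero almost everywhere.

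Let $\varphi$ be continuous on $\mathbb R$ with $|\varphi|\le1$. Put $\Phi(w)=\int_0^w\varphi$ and $\psi=g'/(g'^2+\eta)$ with $\eta>0$. Then
$$\varphi(g)=\big(\psi\,\Phi(g)\big)'-\psi'\,\Phi(g)+\frac{\eta}{g'^2+\eta}\,\varphi(g).$$
We compare the window mean and the torus mean of each term, uniformly in $s$ and $\varphi$:

- The first term has window mean $O(1/T)$ and torus mean zero.
- The second ranges over a bounded equicontinuous family, because $\Phi$ is 1-Lipschitz. By Weyl's theorem, its window means converge uniformly to its torus mean.
- The third is bounded in absolute value by the continuous function $\eta/(g'^2+\eta)$.

Therefore
$$\limsup_{T\to\infty}\ \sup_s d_{\rm st}(m_{s,T},\nu)\le2\int\frac{\eta}{g'^2+\eta},$$
where the integral is the torus mean. The right side tends to zero with $\eta$, which proves (ii).

### 4.3 Divergence at Every Speed

For $j\ge1$, the closure of $u_f([0,j^2])$ is compact and $\nu$-null. Choose a smooth $\psi_j:\mathbb R^l\to[0,1]$ that equals $1$ on this set and has $\nu(\psi_j)\le1/2$. Then
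$$\varphi_j:=\frac{\psi_j-\nu(\psi_j)}{1-\nu(\psi_j)}$$
satisfies $|\varphi_j|\le1$, $\nu(\varphi_j)=0$, and $\varphi_j(u_f(s))=1$ for $0\le s\le j^2$.

The integer translates of $\chi(z)=\zeta(z+1)-\zeta(z)$ form a partition of unity, and $\chi$ vanishes outside $(-1,1)$. Define
$$f(x,w)=\Big(-1+2\sum_{j\ge1}\chi(\log|x|-j)\,\varphi_j(w)\Big)x .$$
This function is smooth, $|\partial f/\partial x|\le3+4\max\zeta'$, and $f_\nu(x)=-x$.

Let $\log|x(0)|\ge1+1/\varepsilon$ and $x(t)=e^tx(0)$. Each integer $j$ with $\chi(\log|x(t)|-j)\ne0$ satisfies $j>t+1/\varepsilon$, and hence $j\ge1$ and $j^2\ge t/\varepsilon$. For these $j$ we have $\varphi_j(u_f(t/\varepsilon))=1$, so $f(x(t),u_f(t/\varepsilon))=x(t)$. Thus $x(t)$ is the solution, and (iii) follows. ∎

## 5. Proof of Theorem 3

For $t\in[k,k+1]$, let $H^k(t)=\int_k^t(u_f(s/\varepsilon)-\nu)\,ds$, and let $\omega_k$ be the maximum of $|H^k|_1$ on this interval. Then
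$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\omega_k=\omega(1/\varepsilon).$$

### 5.1 Upper Bound

For large $k$, Assumption 4 holds on the ball of radius $2e^L|x(k)|$. On $[k,k+1]$, let $y$ solve $\dot y=f_\nu(y,u_s(t))$ with $y(k)=x(k)$. The norms of $x$ and $y$ remain between $e^{-L}|x(k)|$ and $e^L|x(k)|$.

Apply Lemma 1 to the system for $y$ on a uniform partition of $[k,k+1]$. On each piece, (5) holds with $E$ equal to $L$ times the variation of $u_s$ there. Letting the mesh tend to zero gives
$$\log V(y(k+1),u_s(k+1))\le W(k)-a+b\int_k^{k+1}\|du_s\| .\tag{10}$$

With $g_i(t)=f(x(t),u_s(t),e_i)$, system (1) reads $\dot x=f_\nu(x,u_s)+\sum_ig_i\dot H^k_i$. The supremum and the total variation of each $g_i$ on $[k,k+1]$ add up to at most $Le^L(1+L+\mu+\alpha)|x(k)|$. Integration by parts and Gronwall's inequality yield
$$|x(k+1)-y(k+1)|\le C_1\omega_k|x(k)|,\qquad C_1=qLe^{2L}(1+L+\mu+\alpha).$$
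By Assumption 2, with $2C=c_5C_1e^{3L}/c_1$,
$$V(x(k+1),u_s(k+1))\le(1+2C\omega_k)\,V(y(k+1),u_s(k+1)).$$
Combining this with (10), summing over $k$, and using (2) proves (i).

### 5.2 Lower Bound

Let $\omega_k$ be attained at $t_k$. Put $u_s=c\operatorname{sign}H^k(t_k)$, componentwise, on $[k,t_k)$, and put $u_s=0$ on $[t_k,k+1)$. Each pulse has variation at most $2c\sqrt q$. An interval of length $\ell$ meets at most $\ell+2$ of the intervals $[k,k+1]$, so (2) holds. Finally,
$$\log|x(k+1)|-\log|x(k)|=-\delta+c\,\omega_k .$$
Since $\log|x|$ has a bounded derivative, (ii) follows. ∎

## 6. Illustration: Randomly Switched System

Let $\xi_0,\xi_1,\dots$ be independent fair signs and $u_f(s)=\xi_{\lfloor s\rfloor}$. For $\delta>0$, consider
$$\dot x=\big(-\delta+u_s(t)\,u_f(t/\varepsilon)\big)x,\qquad \Gamma=[-1,1].\tag{11}$$
The average system is $\dot x=-\delta x$. Almost surely, this input has no uniform average but satisfies (W) and (S).

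Fix $\mu>0$. Let $\Lambda(\varepsilon)$ be the supremum of $\limsup_{t\to\infty}\frac1t\log|x(t)|$ over slow inputs that satisfy (2) for some $\alpha$. These inputs may depend on the whole sequence $\xi$.

**Proposition 1.** *Almost surely, for all $\varepsilon>0$,*
$$\Lambda(\varepsilon)=-\delta+\min_{j=1,2,\dots}\Big\{\frac1j+\frac{j-1}{2}\,\mu\varepsilon\Big\}.$$

The proof uses two-sided reflection, as in the theory of truncated variation (Łochowski and Miłoś, 2013).

*Proof.* Let $\beta=\mu\varepsilon$, and let $p_k$ be the mean of $u_s$ on $[k\varepsilon,(k+1)\varepsilon]$. The growth exponent of (11) is $-\delta$ plus the *gain* $\limsup_N\frac1N\sum_{k<N}p_k\xi_k$. By (2), $\sum_{k<N}|p_{k+1}-p_k|\le\beta N+\alpha$.

Fix $j$, and let $z_k$ be a walk on the $j$ points $-\frac{j-1}2,\dots,\frac{j-1}2$. It takes the step $\xi_k$ when possible and stays put otherwise. Choose $z_0$ uniformly and independently of $\xi$, so that $(z_k,\xi_k)$ is a stationary mixing Markov chain. The blocked step $r_k=\xi_k-(z_{k+1}-z_k)$ is nonzero with probability $1/j$. Summation by parts gives
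$$\sum_{k<N}p_k\xi_k=\sum_{k<N}p_kr_k+\sum_{k<N}z_{k+1}(p_k-p_{k+1})+p_Nz_N-p_0z_0 .\tag{12}$$
By the ergodic theorem, the gain is at most $\frac1j+\frac{j-1}2\beta$.

For the lower bound, let $p_k$ be the first nonzero term of $r_k,r_{k+1},\dots$. Then $p_kr_k=|r_k|$. Moreover, $p_{k+1}\ne p_k$ exactly when step $k$ is blocked and the next blocked step occurs in the opposite direction. By the gambler's ruin formula, this has probability $\frac1j\cdot\frac1{j+1}$, and in that case $z_{k+1}=\frac{j-1}2p_k$. So $p$ has mean variation $\beta_j:=\frac2{j(j+1)}$ per step. By (12), its gain exists as a limit and equals
$$\frac1j+\frac{j-1}2\beta_j=\frac2{j+1}.$$

To obtain a variation bound on every interval, fix $\theta\in(0,1)$ and cut $p$ into blocks of $B$ terms. Keep $\theta p$ on a block if its variation there, including the two jumps to zero at the ends, is at most $\beta_jB$. Otherwise replace it by zero. The resulting step function has variation at most $\beta_j(\ell+2B)$ on any interval of length $\ell$ in fast time. By the ergodic theorem, the density of discarded blocks tends to zero as $B\to\infty$. The gain, again a limit, is thus arbitrarily close to $2/(j+1)$.

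For $j\ge2$, the points $(\beta_j,\frac2{j+1})$ and $(\beta_{j-1},\frac2j)$ both lie on the line $\beta\mapsto\frac1j+\frac{j-1}2\beta$. Convex combinations of the two corresponding inputs therefore approach this line for $\beta\in[\beta_j,\beta_{j-1}]$. The case $j=1$ covers $\beta\ge1$. Countably many choices of $(j,\theta,B)$ suffice, so a single null set serves for all $\varepsilon$. ∎

As $\varepsilon\to0$, the loss $\Lambda(\varepsilon)+\delta$ is asymptotic to $\sqrt{2\mu\varepsilon}$. For the periodic signal $\xi_k=(-1)^k$, identity (12) with $z_k=-\xi_k/2$ and $r_k=0$ bounds the loss by $\mu\varepsilon/2$.

For example, take $\delta=0.02$ and $\mu=1$. Periodic switching gives exponential decay whenever $\varepsilon<1/25$. Random switching gives exponential decay for all these slow inputs when $\varepsilon<1/4950$, and some slow input destabilizes it when $\varepsilon>1/4950$. With $u_s$ frozen, the randomly switched system decays for every $\varepsilon$, so the loss comes entirely from the interaction of the two inputs.

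## 7. Conclusion

Under Assumptions 1–3, weak averaging on most windows is the exact condition on a bounded fast input for the semi-global estimate from time zero to hold for all systems. Averaging in norm plays the same role for the global estimate at every rate below $\lambda_0$ in globally Lipschitz systems. For switching signals, the worst-case loss of rate has order $\omega(1/\varepsilon)$.

When (S) fails, our general construction shows only a loss of decay rate, and we prove divergence under the additional hypothesis of Theorem 2(iii). We leave open the exact condition for global stability at some positive rate, as well as the case of moving equilibria.
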